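# ON THE COMPUTATIONAL COMPLEXITY OF NON-REDUCIBLE MULTI-PLAYER CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing Nash equilibria of elliptic tracking games in which the players observe different polyhedral regions and the regularization parameter may be arbitrarily small. Approximate equilibria can be computed in polynomial time in one dimension and in quasi-polynomial time in two. In three dimensions the problem is PPAD-complete as soon as two distinct connected observation domains overlap or share a face. For the augmented problem, which contains a penalized state constraint, we obtain a complete dichotomy. It is solvable in polynomial time if the dimension is one or all observation domains coincide, and it is PPAD-complete otherwise.

## 1. Introduction

Let $N$ players act on a common state $y$ through the equation
$$-\Delta y=\sum_{\nu=1}^N u^\nu\ \text{ in }\Omega\subset\mathbb R^n,\qquad y=0\ \text{ on }\partial\Omega .$$
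Player $\nu$ observes the state on $\Omega_\nu\subset\Omega$ and solves
$$\min_{u^\nu\in L^2(\Omega)}\ \tfrac12\|y-y_d^\nu\|^2_{L^2(\Omega_\nu)}+\tfrac\alpha2\|u^\nu\|^2_{L^2(\Omega)}\quad\text{s.t. } u_a^\nu\le u^\nu\le u_b^\nu. \tag{$P_\nu$}$$
Treating a shared constraint $y\le\psi$ by the augmented Lagrange method [13] leads to a second Nash equilibrium problem (NEP),
$$\min_{u_a^\nu\le u^\nu\le u_b^\nu}\ \tfrac12\|y-y_d^\nu\|^2_{L^2(\Omega_\nu)}+\tfrac\alpha2\|u^\nu\|^2_{L^2(\Omega)}+\tfrac1{2\rho}\|(\mu+\rho(y-\psi))_+\|^2_{L^2(\Omega)}. \tag{$P_\nu^{AL}$}$$

If all $\Omega_\nu$ coincide, these games reduce to one convex control problem [12]. Karl and Pörner [14] call the other games *non-reducible*. They prove uniqueness and local superlinear convergence of the semi-smooth Newton method when $\alpha$ exceeds an offset determined by the sets $\Omega_\nu$. Methods for related elliptic games are analyzed in [4, 8], and existence of equilibria is known in considerable generality [3, 18]. It has remained open whether non-reducible problems can be solved efficiently below the offset, by any method. We know of no earlier hardness result for them, and of no subexponential algorithm for all $\alpha$.

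We show that the answer depends on the dimension and on the penalty term:

| non-reducible game | $n=1$ | $n=2$ | $n=3$ |
|---|---|---|---|
| $(P_\nu)$, separated domains | polynomial | quasi-polynomial | quasi-polynomial |
| $(P_\nu)$, domains in contact | polynomial | quasi-polynomial | PPAD-complete |
| $(P_\nu^{AL})$ | polynomial | PPAD-complete | PPAD-complete |

PPAD is the complexity class of approximate Brouwer fixed points [17], and finding an equilibrium of a bimatrix game is complete for it [5]. In the hard cases, therefore, no polynomial-time method exists unless all bimatrix games can be solved in polynomial time. This applies in particular to every reduction to polynomially many convex control problems.

The paper is organized as follows. Section 2 gives the setting and the main result, Theorem 2.2. Section 3 contains the algorithms. They rest on the observation that, away from the boundaries of the $\Omega_\nu$, a few point values determine an equilibrium. In Section 4 we prove hardness by building a circuit out of clamped plates. Examples and open cases follow in Section 5.

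## 2. The Non-Reducible Problem

**2.1. Problem Setting.** Let $n\in\{1,2,3\}$ and let $\Omega$ be a bounded Lipschitz domain. We assume that $\Omega$ and the $\Omega_\nu$ are interiors of finite unions of simplices with rational vertices. This geometry, the number $N$ and a rational $\rho>0$ are fixed. Constants $c,C>0$ may depend on them.

Let $S=(-\Delta)^{-1}$ be the Dirichlet solution operator, $\chi_\nu$ the characteristic function of $\Omega_\nu$, and $U_{\rm ad}$ the product of the admissible sets. Unmarked norms are $L^2$-norms. A control $u\in U_{\rm ad}$ is an *$\varepsilon$-equilibrium* if no player can lower their cost by more than $\varepsilon$ through an admissible deviation.

**Definition 2.1.** An *instance of size* $K\in\mathbb N$, $K\ge2$, consists of $\alpha>0$ and functions $y_d^\nu$, $u_a^\nu\le u_b^\nu$, $\mu\ge0$, $\psi$ that are constant on the cells of the grid $K^{-1}\mathbb Z^n$. All values, including $\alpha$, lie in $[-1,1]\cap K^{-1}\mathbb Z$. To *solve* the instance is to compute a $1/K$-equilibrium that is piecewise constant, with rational values, on a refinement of this grid.

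Thus $K$ bounds the resolution of the data, the inverse accuracy and $1/\alpha$.

**2.2. Complexity of the Problem.** We call the observation domains *separated* if any two are equal or have positive distance. The opposite situation is the following.

**Assumption 2.1 (Contact).** After renumbering the players, there is a ball in $\Omega$ on which $\chi_1$ is the characteristic function of a half-ball, and either $\chi_2=1-\chi_1$ or $\chi_2=1$ almost everywhere.

This holds if two domains meet along a face. It also holds if two distinct connected domains intersect, since a generic path inside one of them then crosses a face of the other.

**Theorem 2.2.**

a) If $n=1$, or if all $\Omega_\nu$ coincide, then $(P_\nu)$ and $(P_\nu^{AL})$ can be solved in time $K^{O(1)}$.

b) If $n=2$, or if $n=3$ and the domains are separated, then $(P_\nu)$ can be solved in time $K^{O(\log^3K)}$.

c) If $n=3$ and Assumption 2.1 holds, then solving $(P_\nu)$ is PPAD-complete.

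d) If $n\in\{2,3\}$ and the $\Omega_\nu$ do not all coincide, then solving $(P_\nu^{AL})$ is PPAD-complete.

Hardness holds already for $y_d^\nu=0$ and constant $\psi$.

**2.3. Residual and Discretization.** Put $\bar\mu(y)=(\mu+\rho(y-\psi))_+$ for $(P_\nu^{AL})$ and $\bar\mu=0$ for $(P_\nu)$. With $y=S\sum_\nu u^\nu$ define
$$p^\nu(u)=S\big(\chi_\nu(y-y_d^\nu)+\bar\mu(y)\big),\qquad \pi_\nu(p)=P_{[u_a^\nu,u_b^\nu]}(-p/\alpha),$$
$$\operatorname{res}(u)=\big\|\big(u^\nu-\pi_\nu(p^\nu(u))\big)_\nu\big\| .$$

**Lemma 2.3.** Every $u\in U_{\rm ad}$ is a $C\operatorname{res}(u)$-equilibrium. Every $\varepsilon$-equilibrium satisfies $\operatorname{res}(u)\le C\alpha^{-3/2}\varepsilon^{1/2}$.

Let $h=(C_0K)^{-16}$ with a large fixed integer $C_0$. The *nodes* $\Omega_h$ are the centers of the cells of $h\mathbb Z^n$ at distance more than $2h$ from $\mathbb R^n\setminus\Omega$. We identify functions on $\Omega_h$ with piecewise constant functions, extended by zero. Let $A_h$ be the $(2n+1)$-point discretization of $-\Delta$, and let $S_h$ be cell averaging followed by $A_h^{-1}$. Replacing $S$ by $S_h$ and $\chi_\nu$ by its nodal values defines $p_h^\nu(u)$. The discrete optimality system is
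$$A_hy=\sum_\nu\pi_\nu(p^\nu),\qquad A_hp^\nu=\chi_\nu(y-y_d^\nu)+\bar\mu(y)\qquad\text{on }\Omega_h. \tag{2.1}$$

**Lemma 2.4.**

a) We have $\|S-S_h\|\le Ch^{1/4}$, and $\|p^\nu(u)-p_h^\nu(u)\|\le Ch^{1/4}$ on $U_{\rm ad}$.

b) System (2.1) has a solution, and all solutions are bounded by $C$.

c) If (2.1) holds up to an error $h$ at each node, then $(\pi_\nu(p^\nu))_\nu$ solves the instance.

d) Both problems belong to PPAD. If all $\Omega_\nu$ coincide, they can be solved in polynomial time.

The proofs of these two lemmas are standard and are given in the appendix.

## 3. A Global Method for All Regularization Parameters

This section proves parts a) and b) of Theorem 2.2. We identify $\Omega_h$ with a subset of $\mathbb Z^n$ and put $A=h^2A_h$ and $\lambda=\log(1/h)$.

**3.1. Reconstruction from Point Values.** Let $n=2$. The first lemma uses the method of Combes and Thomas [6]. It is related to determining nodes [10] and to the localization of polyharmonic splines [16]. What matters here is that the bound does not depend on the potential $d$.

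**Lemma 3.1.** There is $\gamma\in(0,1]$ with the following property. Let $s\in\mathbb N$, let $B\subset\mathbb Z^2\setminus s\mathbb Z^2$ be finite, and let $d\colon B\to[0,\infty)$. Let $H$ be the sum of $\operatorname{diag}(d)$ and the restriction to $B\times B$ of the operator $A^2$ on $\mathbb Z^2$. Then
$$|H^{-1}(x,\tilde x)|\le Cs^4e^{-\gamma|x-\tilde x|/s}.$$

*Proof.* The symbol of $A$ is $a(\xi)=\sum_i(2-2\cos\xi_i)$. Let $g$ be supported in $B$. For $\xi\in[-\pi/s,\pi/s]^2$ put $\xi_m=\xi+2\pi m/s$, where $m$ runs through representatives of $(\mathbb Z/s\mathbb Z)^2$ with $|m|_\infty\le s/2$.

Since $g$ vanishes on $s\mathbb Z^2$, we have $\sum_m\hat g(\xi_m)=0$. Moreover $a(\xi_m)\ge c|m|^2s^{-2}$ and $\sum_{m\ne0}|m|^{-4}<\infty$. The Cauchy–Schwarz inequality gives
$$\sum_m|\hat g(\xi_m)|^2\le Cs^4\sum_{m\neq0}a(\xi_m)^2|\hat g(\xi_m)|^2 .$$
Integration yields $\|g\|^2\le Cs^4\|Ag\|^2$.

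For $|\theta|\le1$ and $\xi\in[-\pi,\pi]^2$ we have $|a(\xi+i\theta)-a(\xi)|\le C(|\theta||\xi|+|\theta|^2)$. Hence $\operatorname{Re}\,(a(\xi+i\theta)^2)\ge\frac12a(\xi)^2-C|\theta|^4$. For $|\theta|=\gamma/s$ with $\gamma$ small, it follows that
$$(e^{\theta\cdot x}He^{-\theta\cdot x}g,g)\ge\tfrac12\|Ag\|^2-C|\theta|^4\|g\|^2\ge cs^{-4}\|g\|^2 .$$
Thus $e^{\theta\cdot(x-\tilde x)}|H^{-1}(x,\tilde x)|\le Cs^4$. Choose $\theta$ in the direction of $x-\tilde x$. ∎

Fix a node $x_0$ and write $R_L=\{x\in\mathbb Z^2:|x-x_0|_\infty\le L\}$ for $L\in\mathbb N$.

**Lemma 3.2.** Let $R_{2L+2}\subset\Omega_h$ and $h^{30}\le\delta\le1$. There is an explicit set $P\subset R_{2L}$ of $O(\lambda^2)$ nodes with the following property. Suppose that $|z|\le C$ and $A_h^2z=f(x,z)$ on $R_{2L}$. Suppose we are given $z|_P$ up to an error $\delta$, and a function $\tilde f$ with $|f-\tilde f|\le\delta$ that is polynomially bounded, computable in polynomial time, and nonincreasing and $NK$-Lipschitz in its second argument. Then we can compute $z|_{R_L}$ up to an error $h^{-7}\delta$ in polynomial time.

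*Proof.* Put $s=\max\{1,\lfloor\gamma L/(60\lambda)\rfloor\}$, $P=R_{2L}\cap s\mathbb Z^2$ and $B=R_{2L}\setminus P$. If $s=1$, there is nothing to compute.

Otherwise let $\tilde z$ take the given values on $P$, vanish outside $R_{2L}$, and satisfy $A_h^2\tilde z=\tilde f(x,\tilde z)$ on $B$ up to an error $\delta$. This is the optimality system of a strongly convex function with polynomial condition number. The gradient method therefore finds $\tilde z$ in polynomial time.

By monotonicity of $\tilde f$, the restriction $e$ of $z-\tilde z$ to $B$ satisfies $He=g_1+g_2$ for some $d\ge0$. Here $|g_1|\le C\delta$, while $|g_2|\le C$ and $g_2$ vanishes on $R_{2L-2}$. Lemma 3.1 and $s\le L\le C/h$ give
$$|e|\le Cs^4L^2\big(\delta+e^{-\gamma L/(2s)}\big)\le Ch^{-6}\delta\le h^{-7}\delta\qquad\text{on }R_L\cap B. \qquad ∎$$

Where no observation domain changes, the game splits into scalar equations of this type.

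**Lemma 3.3.** Consider $(P_\nu)$. Let $R_{12L}\subset\Omega_h$, and let every $\chi_\nu$ be constant on $R_{12L}$. In time $e^{O(\lambda^3)}$ we can compute a list of functions such that every solution of (2.1) is within $h^4$ of a member of the list, uniformly on $R_L$.

*Proof.* Let $J$ be the set of players with $\chi_\nu=1$ on $R_{12L}$. If $J\ne\emptyset$, fix $\nu_0\in J$. Put $g^\nu=p^\nu-p^{\nu_0}$ for $\nu\in J$ and $g^\nu=p^\nu$ otherwise. Then $A_hg^\nu$ equals $y_d^{\nu_0}-y_d^\nu$ or $0$, respectively, so $A_h^2g^\nu$ is known on $R_{10L}$. By Lemma 3.2, $O(\lambda^2)$ samples of accuracy $h^{30}$ give all $g^\nu$ on $R_{5L}$ with error $h^{23}$.

If $J\neq\emptyset$, then on $R_{4L}$
$$A_h^2p^{\nu_0}=\sum_{\nu\in J}\pi_\nu(p^{\nu_0}+g^\nu)+\sum_{\nu\notin J}\pi_\nu(g^\nu)-A_hy_d^{\nu_0},\qquad y=A_hp^{\nu_0}+y_d^{\nu_0}.$$
If $J=\emptyset$, then $A_h^2y=A_h\sum_\nu\pi_\nu(g^\nu)$. In both cases the right-hand side of the fourth-order equation is nonincreasing in the unknown and is known up to $h^{20}$. A second application of Lemma 3.2 gives the unknown on $R_{2L}$ with error $h^{13}$. This gives $(y,p)$ on $R_L$ with error less than $h^4$.

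Run this procedure for all choices of the $O(\lambda^2)$ samples in $[-C,C]\cap h^{30}\mathbb Z$. ∎

**3.2. The Sweeping Method.** We combine the lists by dynamic programming, as is done for graphical games in [15].

For $n=2$ let $\Gamma$ be the union of the lines carrying the edges of $\Omega$ and of the $\Omega_\nu$. Fix $b\in\mathbb Z^2$ orthogonal to none of these lines. For $n=1$ let $b=1$. Define the layers
$$\mathcal L_k=\{x\in\Omega_h: k\le b\cdot x/|b|_\infty<k+1\}.$$
There are $O(1/h)$ nonempty layers. The equations (2.1) on $\mathcal L_k$ involve only $\mathcal L_{k-1}$, $\mathcal L_k$ and $\mathcal L_{k+1}$.

> **Algorithm 1 (Sweeping method)**
>
> 1. For each layer, compute a list of candidates that approximates every solution of (2.1) on that layer within $h^4$.
> 2. Form a graph whose vertices are pairs $(X_{k-1},X_k)$ of candidates for consecutive layers. Draw an arc from $(X_{k-1},X_k)$ to $(X_k,X_{k+1})$ if (2.1) holds on $\mathcal L_k$ up to $h$.
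> 3. Find a path through all layers and return $u^\nu=\pi_\nu(p^\nu)$.

*Proof of Theorem 2.2 a), and of b) for $n=2$.* Coinciding domains are covered by Lemma 2.4 d). In the other cases we use Algorithm 1. Candidates that approximate one solution of (2.1) have defect $O(h^2)$, so a path exists. Every path solves the instance by Lemma 2.4 c). It remains to carry out Step 1.

For $n=1$ each layer is one node. The grid $([-C,C]\cap h^4\mathbb Z)^{N+1}$ is a list of polynomial length, for both problems.

For $n=2$ each layer lies within bounded distance of a line. This line meets $\Gamma$ in $O(1)$ points, at fixed nonzero angles. Hence a node of the layer at distance $t$ from these points has distance at least $ct-C$ from $\Gamma$.

For $2^i\ge C$, the nodes with $2^i\le t<2^{i+1}$ are therefore covered by $O(1)$ squares $R_L$, with $L$ a small multiple of $2^i$, to which Lemma 3.3 applies. In total we need $O(\lambda)$ squares. At the $O(1)$ remaining nodes we list all values, as for $n=1$. The product of these lists has length $e^{O(\lambda^4)}=K^{O(\log^3K)}$. ∎

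**3.3. Separated Observation Domains.** Here we use the low-rank argument of Bebendorf and Hackbusch [2].

*Proof of Theorem 2.2 b) for $n=3$.* Choose polyhedral neighborhoods $O_\nu$ of $\overline\Omega_\nu$ that are equal for equal domains and disjoint otherwise. Put $T_\nu=1_{\Omega\setminus O_\nu}S\chi_\nu$.

Suppose that $\varphi=S\chi_\nu f$, extended by zero, has mean zero on all cells of a grid of width $c/k$. These are $O(k^3)$ linear conditions on $f$. Place $k$ consecutive shells of equal thickness around $\Omega_\nu$ inside $O_\nu$. For $c$ small, the Poincaré and Caccioppoli inequalities show that the exterior $L^2$-norm of $\varphi$ is halved across each shell. Hence $\|T_\nu f\|\le C2^{-k}\|f\|$. So $T_\nu$ is within $Ch$ of an operator of rank $O(\lambda^3)$.

Write $p^\nu(u)=p_0^\nu(u)+\mathcal R^\nu u$, where
$$p_0^\nu(u)=1_{O_\nu}S\chi_\nu S1_{O_\nu}\sum_{\nu'}u^{\nu'}-S\chi_\nu y_d^\nu,\qquad \mathcal R^\nu u=(T_\nu S+1_{O_\nu}ST_\nu^*)\sum_{\nu'}u^{\nu'} .$$
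Split $p_h=p_{0,h}+\mathcal R_h$ in the same way. Lemma 2.4 a) and the boundedness of $S\colon L^2\to L^\infty$ give $\|\mathcal R-\mathcal R_h\|\le Ch^{1/4}$. A truncated singular value decomposition therefore yields a $Ch^{1/4}$-net of $\mathcal R_hU_{\rm ad}$ with $e^{O(\lambda^4)}$ elements.

For each $g$ in the net, solve $u^\nu=\pi_\nu(p_{0,h}^\nu(u)+g^\nu)$ to accuracy $h$. Outside $O_\nu$ this is an explicit formula for $u^\nu$. On $O_\nu$ it then becomes a strongly convex problem for the players who share this set. The solution is thus computable in polynomial time, and it is $CK^2$-Lipschitz in $g$.

One of these controls is within $CK^2h^{1/4}$ of a discrete equilibrium, so its discrete residual is at most $CK^3h^{1/4}$. Return the control with the smallest discrete residual, and apply Lemmas 2.4 a) and 2.3. ∎

## 4. Hardness of the Non-Reducible NEP

Let $n\in\{2,3\}$ and write $x=(x',x_n)$. We identify $\mathbb Z^2$ with the lattice $\mathbb L=\mathbb Z^2\times\{0\}^{n-2}$.

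**4.1. Lattice Networks.** An instance of Pure-Circuit is a circuit, possibly with cycles, in which each variable is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete [7, Theorem 2.1].

**Lemma 4.1.** The following problem is PPAD-hard. We are given $m$ in unary, a set $V\subset\{1,\dots,3m\}^2$, numbers $a_i\in\{0,1\}$, and weights $W_{ij}\in\{-3,\dots,4\}$ that vanish for $|i-j|_\infty>5$. Find $\xi_i\in[a_i,1]$ with
$$\Big|\xi_i-P_{[a_i,1]}\Big(\sum_{j\in V}W_{ij}\xi_j\Big)\Big|\le\frac18\qquad(i\in V). \tag{4.1}$$

*Proof.* Read $\xi_i\le1/8$ as $0$, read $\xi_i\ge7/8$ as $1$, and read all other values as $\bot$. Sites with $a_i=1$ provide constants. The argument $3t-1$ copies $0$ and $1$, and $2-3t-3t'$ realizes NOR. Two sites with arguments $4t-1$ and $4t-2$ realize PURIFY, since the first reads $1$ if $t\ge1/2$ and the second reads $0$ if $t\le1/2$.

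Given $m$ gates, put gate $g$ in cell $(g,g)$ of an $m\times m$ array. Copy its outputs along row $g$. Copy each of its inputs along column $g$, starting from the row that carries it. Each cell needs at most two row sites, two column sites and one constant. These fit into a $3\times3$ block. ∎

**4.2. Clamped Plates with Prescribed Field.** Each site will be represented by a copy of the convex $C^9$-domain
$$Q=\{x:(16|x'|^2-1)_+^{10}+(8x_n+1)^2<1\}.$$
It lies in $\{-1/4<x_n<0\}$ and has the flat top $T=\{|x'|<1/4,\ x_n=0\}$. Its translates by $\mathbb L$ have mutual distance more than $1/4$.

Let $z\in Q$, and let $\Pi\subset Q\setminus\{z\}$ be a finite set of *pins*. Let $q$ minimize $\frac12\|\Delta q\|^2-q(z)$ among the functions in $H_0^2(Q)$ that vanish on $\Pi$. Then $Y=-\Delta q$ satisfies, with multipliers $\kappa_\zeta$,
$$-\Delta Y=\delta_z-\sum_{\zeta\in\Pi}\kappa_\zeta\delta_\zeta\quad\text{in }Q. \tag{4.2}$$
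A pin close to $T$ reverses the sign of $Y$ above it. This is the content of the next lemma.

**Lemma 4.2.** There are a rational point $z=-d_0e_n\in Q$ and a relatively open ball $T_0\subset T$ with the following property. Given finitely many distinct rational points $x_l\in T_0$ and a sign for each, there is a set $\Pi$ of rational pins for which every $Y(x_l)$ is nonzero and has the given sign.

*Proof.* Let $\bar\zeta$ be the mirror image of $\zeta$ in $\{x_n=0\}$, and put $s=|x-\zeta|$ and $\bar s=|x-\bar\zeta|$. By Boggio's formula [11], the Green function of the clamped half-space is
$$\mathcal G_0(x,\zeta)=\frac{\bar s^2-s^2-2s^2\log(\bar s/s)}{16\pi}\quad(n=2),\qquad \mathcal G_0(x,\zeta)=\frac{(\bar s-s)^2}{16\pi\bar s}\quad(n=3).$$
Let $\mathcal G$ be the clamped Green function of $Q$. Let $x\in T$, $|x|\le1/8$, and $\zeta=x-de_n$ with $d$ small. The Dirichlet data of $(\mathcal G-\mathcal G_0)(\cdot,\zeta)$ vanish on $T$ and are $O(d^2)$, with their derivatives, on the rest of $\partial Q$. By the Schauder estimates [1], this function is $O(d^2)$ in $C^2(\overline Q)$. It also vanishes to second order on $T$. With $\beta=2^{-n}/\pi$, the formulas above give
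$$\mathcal G(\zeta,\zeta)=\beta d^{4-n}+O(d^4),\qquad \Delta_x\mathcal G(x,\zeta)=4\beta d^{2-n}+O(d^2). \tag{4.3}$$
Fix $d_0$ so small that $Y_0=-\Delta\mathcal G(\cdot,z)$ is negative at $0$. Fix a small ball $T_0$ around $0$ on which $Y_0<0$.

Put a pin at $\zeta_l=x_l-de_n$ for each $l$ with prescribed sign $+$, and let $d\to0$. We have $q=\mathcal G(\cdot,z)-\sum_l\kappa_l\mathcal G(\cdot,\zeta_l)$. For $k\ne l$,
$$\mathcal G(\zeta_k,\zeta_l)=O(d^4),\qquad\Delta_x\mathcal G(x_k,\zeta_l)=O(d^2),\qquad \mathcal G(\zeta_l,z)=-\tfrac12Y_0(x_l)d^2+O(d^3).$$
The conditions $q(\zeta_l)=0$ give $\kappa_l=-(2\beta)^{-1}Y_0(x_l)d^{n-2}(1+O(d))$. By (4.3), $Y(x_l)$ tends to $Y_0(x_l)-2Y_0(x_l)>0$ above a pin. At the other points it tends to $Y_0(x_l)<0$. ∎

Let $G$ be the fundamental solution of $-\Delta$. The next lemma begins with the classical duality proof of Runge approximation.

**Lemma 4.3.** Let $w\in\ell^1(\mathbb L)$ and $\varepsilon>0$. There are pins $\Pi$, a rational $t\ge0$ and a nonnegative function $F\in C^9_c(T_0)$ such that the measure $\sigma=F(x')Y(x',-t)\,dx'$ on $\{x_n=-t\}$ has total mass zero and
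$$\sum_{k\in\mathbb L}|(G*\sigma)(z+k)+w_k|<\varepsilon .$$
We may require either $t=0$, or $t>0$ and $\operatorname{supp}\sigma\subset Q$. The support of $\sigma$ avoids $z$ and $\Pi$. The function $F$ is piecewise polynomial, and its coefficients can be computed to accuracy $\tau$ in time $\tau^{-O(1)}$.

*Proof.* Call a measure on a horizontal hyperplane *balanced* if it annihilates all polynomials in $x'$ of degree at most two. By Taylor's formula, the potential at $z+k$ of a balanced measure near $T_0$ is at most $C(1+|k|)^{-3}$ times its total variation.

We claim that the potentials of finitely supported balanced measures on $T_0$ are dense in $\ell^1(\mathbb L)$. Let $b\in\ell^\infty(\mathbb L)$ annihilate them. Taking limits of third differences shows that
$$g(x)=\sum_kb_k\,\partial_1^3G(x-z-k)$$
vanishes on $T_0$. The function $g(x)+g(\bar x)$ is harmonic outside $(z+\mathbb L)\cup(\bar z+\mathbb L)$ and has zero Cauchy data on $T_0$. Hence it vanishes identically. The two lattices are disjoint because $0<2d_0<1$. So $g$ is bounded near each $z+k$, which forces $b=0$. The claim follows from the Hahn–Banach theorem.

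Choose a balanced measure $\sum_l\phi_l\delta_{x_l}$ that satisfies the required inequality, with rational points and weights $\phi_l\ne0$. By adding a small balanced measure, we may assume that no nonzero quadratic polynomial in $x'$ vanishes at all $x_l$. Use Lemma 4.2 to arrange $\phi_lY(x_l)>0$.

For a small rational $\eta>0$ put $F_l(x')=(1-|x'-x_l'|^2/\eta^2)_+^{10}$, and take $t=0$ or $t=\eta$. Let $\sigma_l$ be the probability measure proportional to $F_lY(\cdot,-t)\,dx'$. Then $\sigma_l\to\delta_{x_l}$ as $\eta\to0$.

The matrix of moments of degree at most two of the $\sigma_l$ tends to a matrix of full row rank. Hence the orthogonal projection $\phi^\eta$ of $\phi$ onto its kernel tends to $\phi$. For small $\eta$, the balanced measure $\sigma=\sum_l\phi_l^\eta\sigma_l$ satisfies the inequality, by dominated convergence. It has the required form, with $F$ a positive combination of the $F_l$.

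The coefficients of $F$ are smooth functions of finitely many integrals of $Y$. Each $\mathcal G(\cdot,\zeta)$, extended by zero, lies in $H^{9/4}(\mathbb R^n)$. The Galerkin method with quadratic splines supported in $Q$ therefore approximates it in $H^2$ at an algebraic rate. Since $Y$ is Lipschitz near $\operatorname{supp}\sigma$, local averages give its values there at an algebraic rate as well. ∎

In Lemma 4.1, the column $(W_{j+k,j})_{k\in\mathbb L}$, extended by zero, takes one of a fixed number $m_0$ of values. Apply Lemma 4.3 once to each value, with $\varepsilon=1/(16m_0)$. Every site $j$ then receives objects $\Pi_j,t_j,F_j,\sigma_j$ from a fixed finite collection, and
$$\sum_{j\in V}|(G*\sigma_j)(z+i-j)+W_{ij}|\le\frac1{16}\qquad(i\in V). \tag{4.4}$$

**4.3. Construction of the Game.** We treat parts c) and d) together. Fix a ball with closure in $\Omega$, whose radius is the reciprocal of an integer, as follows.

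- *Case I (part c).* The ball is as in Assumption 2.1. Choose orthonormal coordinates in which $\chi_1=1_{\{x_3>0\}}$ on it. Put $J=\{1,2\}$ if $\chi_2=1-\chi_1$, and $J=\{2\}$ if $\chi_2=1$. Take $t_j=0$.
- *Case II (part d).* After renumbering, $\chi_1=0$ and $\chi_2=1$ on the ball. Put $J=\{2\}$ and take $t_j>0$.

In both cases $\sum_{\nu\in J}\chi_\nu=1$ on the ball.

Given a network as in Lemma 4.1, let $\Lambda=C_1m^2$. Translate and dilate $\Omega$ so that the ball becomes $B_\Lambda=B_\Lambda(0)$. A dilation preserves the optimality system if $\alpha$ is multiplied by the fourth power of the dilation factor. In the new coordinates set
$$\tau=\Lambda^{-6C_2},\qquad r=\tau^8,\qquad\alpha=\tau^{28},\qquad\ell=\tau^{27/n}.$$
Here $C_1$ and $C_2$ are large fixed integers. We write $a\lesssim b$ if $a\le\Lambda^Cb$ with $C$ independent of $C_2$. *Cells* are now the cubes of a grid of width $\ell$, aligned with the original grid.

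In Case I define the *window*
$$E_j=j+\{0\le x_3<\tau F_j(x')\}.$$
In Case II let $E_j$ be the union of the cells with centers in $j+\{0\le x_n+t_j<\tau F_j(x')/\rho\}$. In both definitions the coefficients of $F_j$ are rounded to accuracy $\tau$. Further, define:

- the *cavity* $Q_j=(j+Q)\cup E_j$, which lies in $B_{\Lambda/4}$;
- a cell $Z_j$ containing $j+z$, and $Z=\bigcup_jZ_j$;
- the union $D$ of all cells that meet $\{x\in B_{\Lambda/2}:\operatorname{dist}(x,\bigcup_jQ_j)\ge r\}$, or that meet a ball of radius $r$ around a pin in some $j+\Pi_j$.

Each test involves semialgebraic sets of fixed complexity, so these cells can be found in polynomial time.

Put $E=\emptyset$ in Case I and $E=\bigcup_jE_j$ in Case II. The *auxiliary game* has the adjoint states
$$p^\nu=S(\omega_\nu y),\qquad\omega_\nu=\chi_\nu+\rho1_E,$$
and the constraints
$$a_j\le\ell^nu^1\le1\ \text{ on }Z_j,\qquad|u^\nu|\le\alpha^{-2}\ \text{ on }D\ \text{ for }\nu\in J .$$
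All other control values are fixed to zero. In Case I this is a game $(P_\nu)$.

The idea is that the players in $J$ drive the state to zero outside the cavities. Player 1 then sees the state only through the windows, and the window $E_j$ acts on $p^1$ like the source $\tau\sigma_j$.

Let $\omega=\sum_{\nu\in J}\omega_\nu$, so that $\omega=1+\rho1_E$ on $B_\Lambda$. Let $q_j$ minimize $\frac12\int_{Q_j}\omega^{-1}|\Delta q|^2-q(j+z)$ among the functions in $H_0^2(Q_j)$ that vanish on $j+\Pi_j$. Put $Y_j=-\omega^{-1}\Delta q_j$ on $Q_j$, and extend both functions by zero. Then $S(\omega Y_j)=q_j$, and $Y_j$ satisfies the translate of (4.2) in $Q_j$.

The following bounds are uniform in $\tau$. The norms $\|q_j\|_{H^2}$ and the multipliers are bounded. Near $\partial Q_j$ and near the poles we have $\omega=1$, and elsewhere in $Q_j$ the function $Y_j$ is harmonic. By elliptic regularity [1], $Y_j|_{Q_j}$ is bounded in $C^2$ up to the boundary, away from the poles, and $q_j$ is Lipschitz near the pins.

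**Lemma 4.4.** If $\varphi$ is $C^1$ on a fixed neighborhood of $j+\operatorname{supp}\sigma_j$, then
$$\Big|\int\omega_1Y_j\varphi\,dx-\tau\int\varphi(j+\cdot)\,d\sigma_j\Big|\le C\tau^{6/5}\|\varphi\|_{C^1}.$$

*Proof.* Translate $j$ to the origin, and let $q,Y$ be the functions of Section 4.2. We first show that $\|Y_j-Y\|_{L^2(Q)}\le C\tau^{1/2}$.

In Case I, $q$ is the orthogonal projection of $q_j$ onto the pinned subspace of $H_0^2(Q)$, for the norm $\|\Delta\cdot\|$. On $\{x_3>-2\tau\}$ we have $|\nabla^iq_j|\le C\tau^{2-i}$ for $i\le2$. Cutting $q_j$ off between $x_3=-2\tau$ and $x_3=-\tau$ gives an element of the subspace at distance $C\tau^{1/2}$.

In Case II, the two variational equations give
$$\int\omega^{-1}|\Delta(q_j-q)|^2=\int(1-\omega^{-1})\,\Delta q\,\Delta(q_j-q).$$
The factor $1-\omega^{-1}$ is supported in $E_j$, which has measure $O(\tau)$. The estimate follows.

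Since $Y_j-Y$ is uniformly Lipschitz on $\overline Q$ away from the poles, it is $O(\tau^{1/(n+2)})$ on $\operatorname{supp}\sigma_j$. On $Q_j$ the weight $\omega_1$ equals $1_{E_j}$ in Case I and $\rho1_{E_j}$ in Case II. Integration in $x_n$ gives the claim. The two roundings contribute $O(\tau^2+\ell)$. ∎

**4.4. Analysis of the Equilibria.** We now show that every approximate equilibrium solves the network.

**Theorem 4.5.** Let $u$ be admissible for the auxiliary game, with $\operatorname{res}(u)\le\alpha$. Then the numbers $\xi_j=\int_{Z_j}u^1\,dx$ satisfy (4.1).

*Proof.* Put $w=1_Zu^1$, $v=1_D\sum_{\nu\in J}u^\nu$ and $\|f\|_\omega^2=\int\omega f^2$. Then $y=S(w+v)$, and $\hat p:=\sum_{\nu\in J}p^\nu=S(\omega y)$.

We use two facts. First, interior regularity gives $\|Sf\|+\|Sf\|_{C^{0,1/2}(B_{3\Lambda/4})}\lesssim\|f\|$. By duality, a probability measure $\mathfrak m$ on $B_r(x)$ with $x\in B_{\Lambda/2}$ satisfies
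$$\|S\mathfrak m\|\lesssim1,\qquad\|S(\mathfrak m-\delta_x)\|\lesssim r^{1/2}. \tag{4.5}$$
Second, if $f$ is harmonic outside $B_{2\Lambda/3}$ and vanishes on $\partial\Omega$, then
$$\|f\|\lesssim\|f\|_\omega. \tag{4.6}$$
This follows from $\omega\ge1$ on $B_\Lambda$, the mean value property on $\partial B_{3\Lambda/4}$, and the maximum principle.

*Step 1: The bounds on $D$ are inactive.* Let $\hat v=1_D\sum_{\nu\in J}\pi_\nu(p^\nu)$. On $D$ the maps $\pi_\nu$, $\nu\in J$, are one and the same odd nonincreasing function. As $|J|\le2$, this gives $\hat v\hat p\le0$. Hence
$$\|y\|_\omega^2=(\hat p,w+v)\le(\hat p,w+v-\hat v)\le\|y\|_\omega\|S(w+v-\hat v)\|_\omega .$$
By (4.5) and (4.6) we get $\|y\|\lesssim1$, and so $|p^\nu|\lesssim1$ on $D$. For $C_2$ large, $|p^\nu|/\alpha<\alpha^{-2}$ on $D$. Therefore
$$\|\alpha v+\hat p\|_{L^2(D)}\le2\alpha^2. \tag{4.7}$$

*Step 2: The state is close to $y_*=\sum_j\xi_jY_j$.* Extend $Y_j|_{Q_j}$ across $\partial Q_j$ with bounded $C^2$-norm. Multiply the extension by a cutoff that equals $1$ up to distance $r$ from $Q_j$ and $0$ beyond distance $2r$. Call the result $\tilde Y_j$.

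Let $v_j$ equal $-\Delta\tilde Y_j$ on $\{r<\operatorname{dist}(\cdot,Q_j)<2r\}$, equal $-\kappa_\zeta/|B_r|$ on the ball $B_r(\zeta)$ around each pin of $Q_j$, and vanish elsewhere. Then $v_j$ is supported in $D$ and $\|v_j\|^2\le Cr^{-3}$. On the layer $\{0<\operatorname{dist}(\cdot,Q_j)<r\}$, which has measure $O(r)$, the function $\Delta\tilde Y_j$ is bounded. Also $\|\tilde Y_j-Y_j\|\le Cr^{1/2}$.

Put $v_*=\sum_j\xi_jv_j$ and $q_*=\sum_j\xi_jq_j=S(\omega y_*)$. By (4.2) and (4.5),
$$e_1:=S(w+v_*)-y_*\quad\text{satisfies}\quad\|e_1\|^2\lesssim r .$$
On $D$ the function $q_*$ vanishes except within distance $2r$ of the pins, where it is $O(r)$. Together with (4.7), this shows that
$$e_2:=\alpha(v-v_*)+\hat p-q_*\quad\text{satisfies}\quad\alpha^{-1}\|e_2\|^2_{L^2(D)}\lesssim\alpha^3+\alpha r^{-3}+\alpha^{-1}r^{n+2}\lesssim\tau^4 .$$
Test $e_2$ with $v-v_*$ and use $S(v-v_*)=y-y_*-e_1$. We obtain
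$$\alpha\|v-v_*\|^2+\|y-y_*\|_\omega^2=(e_2,v-v_*)+(\omega(y-y_*),e_1).$$
Young's inequality and (4.6) give $\|y-y_*\|\lesssim\tau^2$.

*Step 3: The network equations.* By Step 2, for $x\in Z_i$,
$$\Big|p^1(x)-\sum_j\xi_jS(\omega_1Y_j)(x)\Big|\lesssim\tau^2 .$$
The kernel of $S$ is $G(x-\tilde x)+R(x,\tilde x)$. By scaling, $|R|\lesssim1$ and $|\nabla R|\le C/\Lambda$ for $x,\tilde x\in B_{\Lambda/2}$. Since $\sigma_j$ has mass zero, its pairing with $R$ is $O(1/\Lambda)$. Lemma 4.4 and (4.4) now yield
$$\Big|\tau^{-1}p^1(x)+\sum_jW_{ij}\xi_j\Big|\le\frac1{16}+\frac{C|V|}\Lambda+\Lambda^C\tau^{1/5}\le\frac1{10}\qquad(x\in Z_i)$$
for $C_1$ and $C_2$ large.

As $\ell^n/\alpha=1/\tau$, we have $\ell^n\pi_1(p^1)=P_{[a_i,1]}(-p^1/\tau)$ on $Z_i$. The mean of this function over $Z_i$ differs from $\xi_i$ by at most $\operatorname{res}(u)$. This proves (4.1). ∎

*Proof of Theorem 2.2 c) and d).* Membership in PPAD is Lemma 2.4 d). Undo the dilation. We obtain an auxiliary game on $\Omega$ and a number $\varepsilon_0>0$ such that every admissible control with residual at most $\varepsilon_0$ yields a solution of (4.1). The control bounds, the inverse cell width, $1/\alpha$ and $1/\varepsilon_0$ are polynomial in $m$. In Case I this game is of type $(P_\nu)$.

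In Case II choose a constant $\psi$ of polynomial size with $|y|\le\psi$ for all admissible controls. Put $\mu=2\rho\psi1_E$ and $y_d^\nu=0$. Then $\bar\mu(y)=\rho1_E(y+\psi)$. The adjoint states of $(P_\nu^{AL})$ are therefore $S(\omega_\nu y)+g$, with the fixed function $g=\rho\psi S1_E$.

By Lemma 2.4 a), applied on a finer grid, we can compute a piecewise constant $\tilde g$ with $\|g-\tilde g\|\le\alpha\varepsilon_0/2$. We round its values to a common denominator of polynomial size. Add $\alpha^{-1}\tilde g\,(1_D-1_Z)$ to the control and the bounds of player 1, and subtract it from those of player 2. The state does not change. Player 1 has freedom only on $Z$, and player 2 only on $D$. On these sets the shift cancels $g$ up to $g-\tilde g$. Hence the residual of the shifted control in $(P_\nu^{AL})$ differs from the auxiliary residual by at most $\varepsilon_0/2$.

Both games are positively homogeneous in $(u,u_a,u_b,\mu,\psi)$, so we may scale the data into $[-1,1]$. Choose $K$ of polynomial size, divisible by all denominators and inverse cell widths, and so large that Lemma 2.3 gives the required residual. Every solution of this instance yields a solution of (4.1). Lemma 4.1 completes the proof. ∎

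## 5. Examples

**5.1. Example 1 - Four Player Game.** Let four players observe the four quarters of the unit square, as in the experiments of [14]. Then $(P_\nu)$ is solvable in quasi-polynomial time for all data. For the same geometry and the value $\rho=10$ used there, $(P_\nu^{AL})$ is PPAD-complete. If the square and its quarters are extended to prisms of height one, then $(P_\nu)$ is PPAD-complete as well.

**5.2. Example 2 - Almost Identical Observation Domains.** Let $\Omega=\Omega_2=(0,1)^3$, and obtain $\Omega_1$ by removing a small closed cube from the interior. The offset of [14] tends to zero with the size of this cube. Nevertheless $(P_\nu)$ is PPAD-complete for every fixed positive size.

**Remark.** These are worst-case results, and the exponents in Algorithm 1 are too large for practical use. Three questions on $(P_\nu)$ remain open. The first is whether the planar problem can be solved in polynomial time. The second is whether hardness persists for constant control bounds. The third concerns three-dimensional geometries that are neither separated nor in contact. For connected domains, this occurs only when distinct domains touch along edges or at points.

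## Appendix

*Proof of Lemma 2.3.* Let $\hat u^\nu=\pi_\nu(p^\nu(u))$. Then $(p^\nu+\alpha\hat u^\nu,v-\hat u^\nu)\ge0$ for all admissible $v$. By convexity and boundedness of the data, a deviation to $v$ changes the cost by at least $(p^\nu+\alpha u^\nu,v-u^\nu)\ge-C\|u^\nu-\hat u^\nu\|$.

Conversely, in an $\varepsilon$-equilibrium, strong convexity places $u^\nu$ within $(2\varepsilon/\alpha)^{1/2}$ of the best response. The $\nu$-th component of the residual vanishes at the best response and is $C/\alpha$-Lipschitz. ∎

*Proof of Lemma 2.4.* a) The matrix $h^nA_h$ is the stiffness matrix of linear finite elements on the Kuhn triangulation of the nodes. The hat functions lie in $H_0^1(\Omega)$. By [19], the zero extension of $Sf$ has $H^{5/4}$-norm at most $C\|f\|$. Cutting off in a boundary strip of width $O(h)$ and quasi-interpolating gives an $H^1$-error of at most $Ch^{1/4}\|f\|$, and Céa's lemma applies. Replacing hat functions by cell indicators, in the load and in the solution, costs $Ch\|f\|$. The second estimate follows because the states are bounded and sampling changes $\chi_\nu$ on a set of measure $O(h)$.

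b) Apply Brouwer's theorem to $\Phi(u)=(\pi_\nu(p_h^\nu(u)))_\nu$ on the box of admissible grid functions. The bound follows from the discrete maximum principle.

c) For $u^\nu=\pi_\nu(p^\nu)$, part a) gives $\|p^\nu-p^\nu(u)\|\le Ch^{1/4}$. Hence $\operatorname{res}(u)\le CKh^{1/4}$, and Lemma 2.3 applies.

d) By c) it suffices to find $u$ with $|u-\Phi(u)|_\infty\le h/N$. The map $\Phi$ is a self-map of a box, is computable in polynomial time, and has a polynomial Lipschitz constant. Finding an approximate fixed point of such a map is in PPAD [9, 17]. If all $\Omega_\nu$ coincide, $u\mapsto\alpha u+p_h(u)$ is the $C$-Lipschitz gradient of an $\alpha$-strongly convex function. The projected gradient method then needs $O(K\log K)$ steps. ∎
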